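# Exact Validity of Conformal Prediction for Hidden Markov Models via Two Extremal Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Nettasinghe, Chatterjee, Tipireddy and Halappanavar (2023) build prediction sets for a Hidden Markov Model (HMM) by permuting blocks of one trajectory. Their main theorem places the coverage between $1-\alpha$ and $1-\alpha+1/|\tilde\Pi|$, where $\tilde\Pi$ is the group of block permutations. We give a short, self-contained counting proof. Trajectories fall into classes of equally likely paths. In each class, the lowest-scoring rejected path gives the lower bound, and the highest-scoring accepted path gives the upper bound. The argument needs no de Finetti theorem, order statistics or quantiles.

The lower bound is proved in full. The original proof of the upper bound tacitly assumes distinct scores, and we show that the bound is false without this assumption. We prove a sharp version that allows ties and reduces to the stated bound in their absence. With random tie-breaking, both stated inequalities always hold.

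## 1. Introduction

This paper simplifies the proof of the main theorem of Nettasinghe et al. (2023). That theorem addresses the following problem.

**Problem of covering the hidden states of an unknown HMM:** An HMM with unknown parameters has states $X_t$ in a finite set $\mathcal X$ and observations $Y_t$ in a finite set $\mathcal Y$. Fix $T,T_1\ge1$ and $\alpha\in(0,1)$, and put $N=T+T_1$. From $X_1,\dots,X_T$ and $Y_1,\dots,Y_N$, construct a set $\mathcal C_{1-\alpha}\subseteq\mathcal X^{T_1}$ for which the event
$$
\mathsf{Cover}=\{(X_{T+1},\dots,X_N)\in\mathcal C_{1-\alpha}\}
$$
has probability at least $1-\alpha$.

**Currently available proof and its limitations:** Nettasinghe et al. solve this problem with the algorithm recalled in Sec. 3.2. Their Theorem 3.3 asserts that, when the pairs $(X_t,Y_t)$ form a mixture of Markov chains,
$$
1-\alpha\;\le\;\mathbb P\{\mathsf{Cover}\}\;\le\;1-\alpha+\frac1{|\tilde\Pi|}. \tag{1}
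$$
Here $\tilde\Pi$ is the group that the algorithm uses for the true hidden sequence.

Their proof combines de Finetti's theorem for Markov chains with an argument about sorted conformity scores. It treats $\tilde\Pi$ as fixed, although this group is random. It also sorts the scores with strict inequalities, although different permutations often have the same score. Because of such ties, **the upper bound in (1) is false as stated** (Sec. 4.1).

**Main contributions:** Theorem 3.1 gives both bounds by one elementary count. The lower bound is exactly that of (1). The upper bound has $K/|\tilde\Pi|$ in place of $1/|\tilde\Pi|$, where $K$ is the size of the largest tie, so the case treated by the original proof is $K=1$. The whole proof is Appendix A, and it cites no result from the literature. Separately, we show that the term $K/|\tilde\Pi|$ is sharp and that (1) holds verbatim after the standard randomization of ties.

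**Motivation:** Later applications rely on the original proof for their guarantee (Basarkar et al., 2026). A direct proof shows which features of the algorithm an application must keep.

## 2. Preliminaries and Related Work

This section recalls the closest existing arguments and identifies the ideas that we borrow.

### 2.1 Validity of Permutation Tests

The classical argument is due to Hoeffding (1952). One sorts the scores of all transformed data sets, notes that the order statistics are invariant under the group, and averages over the group. Chernozhukov et al. (2018) use this approach for conformal prediction with dependent data, and Nettasinghe et al. follow it.

The shortest general proofs that we know are the following.

- Hemerik and Goeman (2018, Theorem 1) give two proofs phrased through an order statistic. One conditions on the orbit of the data, following Lehmann and Romano (2005, Sec. 15.2). It is the closest predecessor of our proof.
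- Ramdas et al. (2023) combine averaging with a weighted rank inequality of Harrison (2012).
- Angelopoulos et al. (2024, Theorem 2.4) start from an inequality for distribution functions.

These three results concern the lower coverage bound. Dobriban and Yu (2023, Theorem 4.2) prove a two-sided bound for group-invariant data, with an excess given by the jump of a distribution function at a quantile. Our tie correction is of this known type.

Counting within orbits is therefore classical. So is the inequality behind our lower bound: it is the usual reason that a tail probability is a p-value, and it is the equal-weight case of Harrison's inequality. Our contribution is to reduce the two-sided theorem to that inequality and its mirror image, each proved in one line.

### 2.2 Conformal Prediction for Markovian Data

The exchangeability of blocks between visits to a state is central to Diaconis and Freedman (1980). The hard direction of their theorem constructs a mixing measure for a recurrent, partially exchangeable process. Here the mixture is given, so only the easy direction matters, and we check it directly.

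Vovk (2006) proves conformal validity for on-line compression models, which include a Markov model. The algorithm studied here, including its cutting of the path at visits to the final value, is due to Nettasinghe et al. Basarkar et al. (2026) adapt it to fully observed chains, randomize ties, and discuss constant histories as an edge case. They refer to the original paper for the proof of validity.

## 3. Coverage in Hidden Markov Models via Counting

We first fix the model and the algorithm, and then state the guarantee.

### 3.1 Mixtures of Markov Chains and Blocks

Call an element of $\mathcal X\times\mathcal Y$ a *letter*, and a word of $N$ letters a *path*. Let $Z_t=(X_t,Y_t)$. The random path $Z=Z_1\cdots Z_N$ is a *mixture of Markov chains* if
$$
\mathbb P\{Z=z\}=\int \nu(z_1)\prod_{t=1}^{N-1}Q(z_t,z_{t+1})\;\mu(d\nu,dQ) \tag{2}
$$
for some probability measure $\mu$ on initial laws $\nu$ and transition matrices $Q$. A fixed starting letter corresponds to a point mass $\nu$. An HMM with possibly random transition matrix $P$ and observation matrix $B$ has this form, with $Q((i,j),(i',j'))=P_{ii'}B_{i'j'}$.

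Let $a$ be the last letter of a path $z$. Cutting just before each occurrence of $a$ gives the unique factorization
$$
z=h\,b_1\cdots b_d\,a .
$$
The possibly empty word $h$ contains no $a$. Each *block* $b_k$ has $a$ in its first position and nowhere else. For a permutation $\pi$ of $\{1,\dots,d\}$, put
$$
z^\pi=h\,b_{\pi(1)}\cdots b_{\pi(d)}\,a .
$$
For example, $3\,12\,133\,1$ has blocks $12$ and $133$, and swapping them gives $3\,133\,12\,1$. If $d=0$, the only permutation is the identity $\mathbf I$.

### 3.2 The Block Permutation Algorithm

**Algorithm 1** (Nettasinghe et al., 2023). For each candidate $x\in\mathcal X^{T_1}$:

1. Form a path $z$ from the data by putting $x$ in place of the unknown states.
2. Compute the empirical matrices of $z$. The entry $\hat P_{ii'}$ is the fraction of transitions out of state $i$ that enter $i'$. The entry $\hat B_{ij}$ is the fraction of visits to state $i$ with observation $j$. Undefined rows are filled by any fixed convention.
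3. Split $z$ into its $d$ blocks.
4. Choose a group $\Pi=\Pi(z)$ of permutations of $\{1,\dots,d\}$. For each $\pi\in\Pi$, write $z^\pi_t=(x^\pi_t,y^\pi_t)$ and use the filtering probabilities of the fitted HMM to compute
$$
S(\pi)=1-\frac1{T_1}\sum_{k=1}^{T_1}\mathbb P_{\hat P,\hat B}\big(x^\pi_{T+k}\mid x^\pi_T;\,y^\pi_{T+1},\dots,y^\pi_{T+k}\big).
$$
5. Put $x$ in $\mathcal C_{1-\alpha}$ if and only if $q(z)>\alpha$, where
$$
q(z)=\frac{|\{\pi\in\Pi:S(\pi)\ge S(\mathbf I)\}|}{|\Pi|}.
$$

The original algorithm allows an arbitrary group of each degree $d$. We allow, more generally, any rule with
$$
\Pi(z^\pi)=\Pi(z)\qquad\text{for all }\pi\in\Pi(z). \tag{3}
$$
The group may thus also depend on $a$, on $h$ and on the multiset of blocks. It cannot be chosen freely after inspecting the order of the blocks (Sec. 4.2).

### 3.3 Theoretical Analysis of Algorithm 1

Consider the iteration in which the candidate is the true hidden sequence, so that $z=Z$. Let $\tilde\Pi=\Pi(Z)$, and let $K$ be the largest number of permutations in $\tilde\Pi$ that share one value of $S$.

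**Theorem 3.1 (exact validity).** *If $Z$ is a mixture of Markov chains, then almost surely*
$$
1-\alpha\;\le\;\mathbb P\big\{\mathsf{Cover}\;\big|\;|\tilde\Pi|,K\big\}\;<\;1-\alpha+\frac K{|\tilde\Pi|}. \tag{4}
$$
*Consequently,*
$$
1-\alpha\;\le\;\mathbb P\{\mathsf{Cover}\}\;<\;1-\alpha+\mathbb E\bigg[\frac K{|\tilde\Pi|}\bigg]. \tag{5}
$$

The right side of (1) is random, so it must be read either conditionally or in expectation. When the scores are distinct, $K=1$, and (4) and (5) give these two readings.

Appendix A contains the full proof. Its idea is that $q$ is a proportion within a class of equally likely paths. Let $r$ be the proportion of the class that is rejected. If $u$ is a lowest-scoring rejected path and $v$ is a highest-scoring accepted path, then
$$
r\;\le\;q(u)\;\le\;\alpha\;<\;q(v)\;\le\;r+K/|\tilde\Pi| .
$$
The two halves of this chain are the two bounds.

The table lists the steps that are saved.

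| Step in the original proof or in those of Sec. 2.1 | Replacement |
|---|---|
| de Finetti's theorem for Markov chains | Inspecting the product (2) |
| Sorting the scores and proving that order statistics are invariant | Not needed |
| Passing from $q$ to a rounded quantile, or invoking a rank or distribution-function inequality | The path $u$ |
| A rounding or quantile-jump estimate for the upper bound | The path $v$ |
| Averaging a distributional identity over the group | Counting equally likely paths |

### 3.4 Practical Considerations and Variants of Algorithm 1

**Random tie-breaking:** The following modification is standard (Hoeffding, 1952; Vovk et al., 2005). Let $U$ be uniform on $[0,1]$ and independent of $Z$. In Step 5, replace $q$ by
$$
q_U(z)=\frac{|\{\pi\in\Pi:S(\pi)>S(\mathbf I)\}|+U\,|\{\pi\in\Pi:S(\pi)=S(\mathbf I)\}|}{|\Pi|}.
$$

**Corollary 3.2.** *For every mixture of Markov chains, the modified algorithm has coverage exactly $1-\alpha$. In particular, it satisfies (1) whether or not there are ties.*

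The proof is in Appendix B.

**Other scores:** The proof uses only that $S(\pi)$ is a fixed function of $z^\pi$, $\hat P$ and $\hat B$. Scores from a smoother or from a fixed pre-trained predictor are therefore covered.

**Shorter lists of permutations:** The experiments of Nettasinghe et al. use one permutation for each ordered choice of the last $T_1+1$ blocks, where $d\ge T_1+1$. Such a list need not be a group. However, each choice determines the score and is realized by exactly $(d-T_1-1)!$ permutations. The list thus gives the same $q$ as the full symmetric group, and Theorem 3.1 applies with that group.

## 4. Examples on the Limits of the Guarantee

The examples in this section explain the form of Theorem 3.1. They are not used in its proof.

### 4.1 Ties Violate the Original Upper Bound

**A finite example:** Take an HMM that stays in one fixed state and always emits the same observation. Let $T=3$, $T_1=1$ and $\alpha=0.2$, and use the full symmetric group. There are three identical blocks, so $|\tilde\Pi|=6$ and $q(Z)=1$. The coverage is $1$, whereas (1) bounds it by $0.8+1/6<1$. The group is deterministic here, so neither reading of (1) holds.

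**A nondegenerate example:** The failure persists for long trajectories in the family of models that Nettasinghe et al. simulate.

**Proposition 4.1.** *Let $0<p,\beta<1$ and*
$$
P=\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix},\qquad B=\begin{pmatrix}\beta&1-\beta\\1-\beta&\beta\end{pmatrix}.
$$
*Run Algorithm 1 with $T_1=1$, the full symmetric group and $\alpha<\min(p,1-p)$. Then $\mathbb P\{\mathsf{Cover}\}\to1$ and $\mathbb E[1/|\tilde\Pi|]\to0$ as $T\to\infty$.*

The proof is in Appendix C. Without tie-breaking, more calibration data therefore need not bring the coverage close to $1-\alpha$.

### 4.2 The Group Cannot Be Fitted to the Order of the Blocks

Take three states, a single observation value, $T_1=1$ and $\alpha=1/2$. Let $P$ be circulant with first row $(0.25,0.35,0.40)$. The score of the true path is $1-\hat P_{X_TX_{T+1}}$. Whenever some transposition $\tau$ of blocks lowers this score, choose $\Pi=\{\mathbf I,\tau\}$, so that $q(Z)=1/2$ and coverage fails. Otherwise choose the trivial group.

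By the ergodic theorem stated in Appendix C, almost surely $\hat P\to P$ and every transition occurs infinitely often. Suppose that $T$ is large and the last transition has probability $0.25$ or $0.35$. Then some block ends in the state $i$ with $P_{iX_{T+1}}=0.40$, and swapping it with the last block lowers the score. The lower limit of the miscoverage probability is therefore at least $0.6>\alpha$. Some condition such as (3) is thus needed even for the lower bound.

## 5. Discussion and Conclusion

The validity of Algorithm 1 rests on one property of Markov chains: reordering the blocks does not change the probability of a path. Two extremal paths then give both coverage bounds. The lower bound of Nettasinghe et al. holds as stated. Their upper bound holds for distinct scores or after random tie-breaking, and in general its numerator must be replaced by the size of the largest tie.

## Appendix A. Proof of Theorem 3.1

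**Classes of equally likely paths.** The consecutive pairs of letters in $z=h\,b_1\cdots b_d\,a$ are, with multiplicity, those of the words $ha,b_1a,\dots,b_da$. The first letter of $z$ is that of $ha$. Reordering the blocks therefore preserves the first letter, the pair counts and the letter counts. Hence it preserves the probability (2) and the estimates $\hat P,\hat B$. In particular, $S(\pi)=s(z^\pi)$, where $s(w)$ denotes the score $S(\mathbf I)$ computed from the path $w$.

Since $(z^\pi)^\sigma=z^{\pi\circ\sigma}$ and (3) holds, the *classes* $O=\{z^\pi:\pi\in\Pi(z)\}$ partition the finite set of paths. As $\pi$ runs through $\Pi(z)$, the path $z^\pi$ visits every member of $O$ equally often, because the permutations giving one member form a coset of the subgroup fixing $z$. Thus, for every $z\in O$,
$$
q(z)=\frac{|\{w\in O:s(w)\ge s(z)\}|}{|O|}. \tag{6}
$$
For the same reason, when $Z\in O$, the ratio $K/|\tilde\Pi|$ is the largest fraction of $O$ that shares one score.

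**Two extremal paths.** Fix a class $O$ of positive probability. Call $z\in O$ *rejected* if $q(z)\le\alpha$, and *accepted* otherwise. Let $r$ be the fraction of $O$ that is rejected. Coverage means that $Z$ is accepted, so $\mathbb P\{\mathsf{Cover}\mid Z\in O\}=1-r$.

If $r>0$, let $u$ be a rejected path of lowest score. Every rejected path is counted in (6) for $z=u$, so
$$
r\le q(u)\le\alpha .
$$
In all cases $r\le\alpha<1$, so some path is accepted. Let $v$ be an accepted path of highest score. Every path counted in (6) for $z=v$ is rejected or tied with $v$, so
$$
\alpha<q(v)\le r+K/|\tilde\Pi| .
$$

Hence $1-\alpha\le1-r<1-\alpha+K/|\tilde\Pi|$. Both $|\tilde\Pi|$ and $K$ are constant on each class, so averaging over classes gives (4) and (5). ∎

## Appendix B. Proof of Corollary 3.2 and Sharpness of Theorem 3.1

**Proof of Corollary 3.2.** Keep $O$, $r$ and $v$ from Appendix A. Let $g$ and $e$ be the fractions of $O$ with score greater than $s(v)$ and equal to $s(v)$, respectively. Then
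$$
g\le r\le\alpha<q(v)=g+e .
$$
As in (6), the fractions of permutations in $q_U$ are fractions of $O$. There are three cases.

- A path scoring above $v$ has $q_U\le g\le\alpha$ and is rejected.
- A path scoring below $v$ has $q_U\ge g+e>\alpha$ and is accepted.
- A path tied with $v$ has $q_U=g+Ue$ and is rejected with probability $(\alpha-g)/e$.

The miscoverage probability on every class is therefore $g+e\cdot(\alpha-g)/e=\alpha$. ∎

**Sharpness.** Return to Algorithm 1 without randomization. In any class of positive probability, take a path $w$ in a largest tie. If $\alpha<q(w)$, then by (6) all paths scoring at most $s(w)$ are accepted, so $r\le q(w)-K/|\tilde\Pi|$. The excess of the conditional coverage over $1-\alpha$ is then
$$
\alpha-r\;\ge\;\alpha-q(w)+K/|\tilde\Pi| .
$$
The right side tends to $K/|\tilde\Pi|$ as $\alpha\uparrow q(w)$. Hence no smaller bound on the excess holds on that class for all $\alpha$.

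## Appendix C. Proof of Proposition 4.1

We use the ergodic theorem (Norris, 1997, Theorem 1.10.2): for an irreducible Markov chain on a finite set, with any initial law, the fraction of time spent in each state converges almost surely to its stationary probability. We apply it to the chain of pairs $(Z_t,Z_{t+1})$, which is irreducible because all entries of $P$ and $B$ are positive.

For a state $i$ and a letter $a=(i',j')$, consider the visits to $a$ up to time $N$, excluding the first visit. Let $f_N(i,a)$ be the fraction of these visits that are immediately preceded by state $i$. The stationary law of $P$ is uniform. Hence, almost surely, every letter is visited infinitely often and
$$
f_N(i,a)\longrightarrow\frac{\tfrac12P_{ii'}B_{i'j'}}{\tfrac12B_{i'j'}}=P_{ii'}\ge\min(p,1-p)>\alpha
$$
for all of the finitely many pairs $(i,a)$. In particular, $d\to\infty$ almost surely.

When $T_1=1$ and $d\ge1$, the score $S(\pi)$ depends on $\pi$ only through the state that ends the block $b_{\pi(d)}$. The symmetric group puts each block last equally often. A fraction $f_N(X_T,Z_N)$ of the blocks end in state $X_T$, and putting any of them last gives the score $S(\mathbf I)$. Therefore $q(Z)\ge f_N(X_T,Z_N)$.

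Almost surely, then, $q(Z)>\alpha$ for all large $T$, while $1/|\tilde\Pi|=1/d!\to0$. Bounded convergence gives both limits. ∎
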